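# The empirical distribution function in $\mathbb L^p$, $1\le p<2$: lower bounds and the critical rate of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1\le p<2$ and $\kappa=3p/(p+1)$. We consider the dependence coefficients $\tau_{\mu,p,q}$ of Dedecker and Merlevède. For stationary ergodic sequences in $[0,1]$ and Lebesgue measure, a nonincreasing bound $a_k\to0$ on these coefficients forces the empirical central limit theorem in $\mathbb L^p$ if and only if $\sum a_k^{\min(q,\kappa)}<\infty$. For $p=1$ and $q=\infty$ we find, for every such bound and every sample size, the worst possible order of the Kantorovich distance between the empirical and marginal laws. When $a_k=k^{-a}$ with $a<2/3$, this order is $n^{-2a/(2+a)}$. For a $\sigma$-finite measure and $q>2$, the central limit theorem holds under $\sum a_k^\kappa<\infty$ and the integrability condition of the independent case. For $q=2$ and Lebesgue measure on the line, no positive bound $a_k$ suffices under that condition.

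**Mathematics Subject Classification.** 60F05, 60E15, 62G30.

**Keywords.** Empirical process, Kantorovich distance, weak dependence, lower bounds, deviation inequalities.

## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a real sequence adapted to a filtration $(\mathcal M_i)_{i\in\mathbb Z}$, all of whose terms have distribution function $F$. Write $\mathbb E_i=\mathbb E(\cdot|\mathcal M_i)$ and
$$Z_i(t)=\mathbf 1_{X_i\le t}-F(t),\qquad S_n=Z_1+\dots+Z_n=n(F_n-F).$$
Given a $\sigma$-finite measure $\mu$ on $\mathbb R$, the object of study is $D_{p,n}(\mu)=\|F_n-F\|_{p,\mu}$. We denote by $\lambda$ and $\lambda_1$ the Lebesgue measures on $\mathbb R$ and on $[0,1]$. Thus $D_{1,n}(\lambda)$ is the Kantorovich distance $K(F_n,F)$.

Dedecker and Merlevède [7] control $D_{p,n}(\mu)$ through the coefficients
$$\tau_{\mu,p,q}(k)=\sup_{i}\big\|\,\|F_{X_{i+k}|\mathcal M_i}-F\|_{p,\mu}\big\|_q ,$$
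which are nonincreasing in $k$. For $p=1$, $\mu=\lambda$ and $q\in\{1,\infty\}$, they are the coupling coefficients $\tau$ and $\varphi$ of [9]. The theorems of [7] require $p\ge2$. Remark 2 of that paper asks for a deviation inequality when $p<2$, since it would involve the weakest coefficients of the family.

We determine how slowly these coefficients may decrease in that range. Throughout,
$$1\le p<2,\qquad \kappa=\frac{3p}{p+1}\in[3/2,2[ .$$
The exponent $\kappa$ comes from the following picture. Make a hole of width $h$ in the uniform law and put the missing mass next to it. The distribution function changes by a bump whose $\mathbb L^p$-norm is of order $h^{1+1/p}$, and whose squared $\mathbb L^2$-norm is of order $h^3=(h^{1+1/p})^\kappa$. Our main example has one hole at each dyadic scale, and each hole stays in place for a prescribed time before it jumps.

The next lemma is the reason why no other example can be worse, however irregular $F$ and $\mu$ may be. It is proved in the appendix. Put $u=\min(F,1-F)$.

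**Lemma 1.** *For each $\varepsilon\in\,]0,1]$ there is a Borel function $M_\varepsilon:\mathbb R\to[0,\infty]$, depending only on $F$, $\mu$ and $\varepsilon$, with the following two properties. If $G$ is a distribution function, $f=G-F\in\mathbb L^p(\mu)$ and $M_\varepsilon(t)<\infty$, then*
$$|f(t)|^p\min(|f(t)|,2\varepsilon)\le 2^{p+1}M_\varepsilon(t)\,\|f\|_{p,\mu}^p. \tag{1.1}$$
*If $A\subseteq\{u\le\varepsilon\}$ is a Borel set and $0<\theta<1$, then*
$$\int_AM_\varepsilon^\theta\,d\mu\le(1-\theta)^{-1}(16\varepsilon)^\theta\mu(A)^{1-\theta}. \tag{1.2}$$

When $\mu$ is finite, the function $W=2M_1^{1/(p+1)}$ therefore belongs to $\mathbb L^p(\mu)$, and every distribution function $G$ satisfies
$$|G-F|\le W\,\|G-F\|_{p,\mu}^{p/(p+1)}\qquad\mu\text{-a.e.} \tag{1.3}$$
If $\mu$ is a probability, $\|W\|_{p,\mu}$ is bounded by an absolute constant.

Section 2 contains the nonasymptotic bounds, and Section 3 the exact conditions for the central limit theorem. Earlier results are compared with ours after each group of statements. The three examples behind the lower bounds are constructed in Section 4. Section 5 treats Markov chains and linear processes.

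A *rate* is a nonincreasing sequence $(a_k)_{k\ge0}$ with $a_0=1$ and limit $0$. *Stationary ergodic* means that $X_i=X_0\circ T^i$ and $\mathcal M_i=T^{-i}\mathcal M_0$ for an invertible, bimeasurable, ergodic, probability-preserving map $T$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Exponential bounds and their optimality

To a rate $(a_k)$ we attach $V_m=\sum_{k=0}^{m-1}a_k^\kappa$ and
$$r_n=\inf_{m\ge1}\Big(\sqrt{V_m/n}+a_m^{2p/(p+1)}\Big),\qquad R_n=\inf_{m\ge1}\Big(\sqrt{V_m/n}+a_m\Big).$$

**Theorem 1.** *Let $1\le p<2$ and let $(a_k)$ be a rate.*

1. *There is a stationary ergodic sequence, with uniform marginals on $[0,1]$, such that $\tau_{\lambda_1,p,\infty}(k)\le a_k$ for all $k\ge1$ and*
$$\mathbb P\big(K(F_n,F)\ge c\,r_n\big)\ge c\qquad\text{for all }n\ge1, \tag{2.1}$$
*where $c>0$ is absolute. The same bound holds for $D_{p,n}(\lambda_1)\ge K(F_n,F)$.*

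2. *If $\mu$ is a probability and $\tau_{\mu,p,\infty}(k)\le a_k$ for all $k\ge1$, then*
$$\mathbb P\big(D_{p,n}(\mu)\ge xR_n\big)\le2\exp(-c_px^2)\qquad\text{for all }n\ge1,\ x>0, \tag{2.2}$$
*where $c_p>0$ depends only on $p$. Stationarity is not required.*

**Remark 1.** For $p=1$ we have $r_n=R_n$, so the two items match for every rate and every $n$. If $a_k=k^{-a}$, the worst order of $K(F_n,F)$ for variables in $[0,1]$ is
$$n^{-2a/(2+a)}\ \text{ if }a<\tfrac23,\qquad \sqrt{(\log n)/n}\ \text{ if }a=\tfrac23,\qquad n^{-1/2}\ \text{ if }a>\tfrac23 .$$
For $1<p<2$ we do not claim that the bounds match at each $n$. They do match in the limit:
$$nr_n^2\uparrow V_\infty\quad\text{and}\quad nR_n^2\uparrow V_\infty,\qquad\text{where } V_\infty=\sum_{k\ge0}a_k^\kappa . \tag{2.3}$$
Indeed, both sequences are nondecreasing and at most $V_\infty$. For $y<V_\infty$, only finitely many $m$ have $V_m\le y$, and each of them has $a_m>0$. Thus, up to a factor depending on $p$, $V_\infty$ is the best variance in a sub-Gaussian bound for $\sqrt nD_{p,n}(\mu)$ that is uniform in $n$.

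**Remark 2.** The proof of item 2 does not use $a_k\to0$. Choosing $m=n$ gives $R_n\le2\sqrt{V_n/n}$, and so, for every probability $\mu$,
$$\mathbb P\big(\sqrt nD_{p,n}(\mu)\ge x\big)\le2\exp\Big(-\frac{c_px^2}{4\big(1+\sum_{k=1}^{n-1}\tau_{\mu,p,\infty}(k)^\kappa\big)}\Big).$$
This is an inequality of the kind sought in [7, Remark 2], with coefficients taken uniformly in time.

For comparison, suppose that $\tau_{\lambda_1,1,\infty}(k)\le k^{-a}$. The reduction to $p=2$ in [7] gives a uniform sub-Gaussian bound when $a>2$. The covariance method of [8, Section 3.2] gives $\mathbb EK(F_n,F)=O(n^{-1/2})$ when $a>1$. By Theorem 1, both conclusions hold for all such sequences in $[0,1]$ exactly when $a>2/3$.

Item 1 is proved in Section 4.1. Item 2 needs two lemmas.

Put $k_j=2^j-1$. Let $g=(g_{i,j})$ be an array of integrable $\mathbb L^p(\mu)$-valued variables, with $g_{i,j}$ measurable for $\mathcal M_{i-k_j}$, and define
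$$Q_j(g)=\sum_{i=1}^n\big(g_{i,j}-\mathbb E_{i-k_{j+1}}g_{i,j}\big).$$
Dyadic martingale decompositions of this type are classical; see [15, 4]. There the scales are added by the triangle inequality. The next lemma shows that in our situation they are almost orthogonal. Its proof starts with a change of density in the manner of Maurey [14].

**Lemma 2.** *Let $W\ge0$ belong to $\mathbb L^p(\mu)$ and let $\mathcal J\subset\mathbb N$ be finite. Suppose that, for $1\le i\le n$ and $j\in\mathcal J$, there are random variables $\zeta_{i,j}\ge0$ with*
$$|g_{i,j}|\le W\zeta_{i,j},\qquad\|g_{i,j}\|_{p,\mu}^p\le\zeta_{i,j}^{p+1},\qquad\mathbb E\zeta_{i,j}^3\le\delta_j .$$
*Then*
$$\mathbb E\Big\|\sum_{j\in\mathcal J}Q_j(g)\Big\|_{p,\mu}^2\le C_p\|W\|_{p,\mu}^{2-p}\;n\sum_{j\in\mathcal J}2^j\delta_j .$$

*Proof of Lemma 2.* We work on $\{W>0\}$ and put $\nu=W^p\mu$. Hölder's inequality gives $\|f\|_{p,\mu}^2\le\|W\|_{p,\mu}^{2-p}\|f/W\|_{2,\nu}^2$. It is therefore enough to estimate $\sum_j\tilde Q_j$ in $\mathbb L^2(\mathbb P\otimes\nu)$, where
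$$\tilde Q_j=\sum_{i=1}^n\xi_{i,j},\qquad\xi_{i,j}=(g_{i,j}-\mathbb E_{i-k_{j+1}}g_{i,j})/W .$$

For $s\ge p$ put $\gamma_s=(s+1)/(3s)$ and $\mathcal N_s(Y)=\big\|\|Y\|_{s,\nu}\big\|_{1/\gamma_s}$. By assumption,
$$\int|g_{i,j}/W|^s\,d\nu\le\zeta_{i,j}^{s-p}\|g_{i,j}\|_{p,\mu}^p\le\zeta_{i,j}^{s+1},$$
so that
$$\mathcal N_s(\xi_{i,j})\le2\delta_j^{\gamma_s}. \tag{2.4}$$
Fix $s=(p+2)/2$, let $s'>2$ be its conjugate, and put $\gamma=\gamma_s$. Then $\gamma>1/2$ and $\gamma_{s'}=1-\gamma$. Two applications of Hölder's inequality give $|\mathbb E\langle Y,Y'\rangle_\nu|\le\mathcal N_s(Y)\mathcal N_{s'}(Y')$.

We use the following martingale inequality in 2-smooth spaces [17, 16]. If $2\le r,\beta<\infty$ and $(d_i)$ are $\mathbb L^r(\nu)$-valued martingale differences, then
$$\Big\|\,\big\|\textstyle\sum_i d_i\big\|_{r,\nu}\Big\|_\beta^2\le C(r,\beta)\sum_i\big\|\,\|d_i\|_{r,\nu}\big\|_\beta^2 .$$
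For fixed $l$, the $\xi_{i,l}$ with $i$ in one class modulo $2^l$ are martingale differences. Let $l\le j$ and let $I$ be a set of at most $2^{j+1}$ consecutive indices. Treating the $2^l$ classes separately and using (2.4), we get
$$\mathcal N_{s'}\Big(\sum_{i\in I}\xi_{i,l}\Big)\le C_p\,2^l\,2^{(j-l)/2}\delta_l^{1-\gamma}. \tag{2.5}$$

Attach to $\xi_{i,j}$ the time window $]i-k_{j+1},i-k_j]$, of length $2^j$. Variables with disjoint windows are orthogonal. For $l\le j$, the indices $i'$ such that the window of $\xi_{i',l}$ meets that of $\xi_{i,j}$ form a set $I$ as above. Hence (2.4) and (2.5) give
$$|\mathbb E\langle\tilde Q_j,\tilde Q_l\rangle_\nu|\le C_p\,n\,2^{(j+l)/2}\delta_j^\gamma\delta_l^{1-\gamma}=C_p\,n\,2^{-(j-l)(\gamma-1/2)}(2^j\delta_j)^\gamma(2^l\delta_l)^{1-\gamma}.$$
The product of the last two factors is at most $2^j\delta_j+2^l\delta_l$. Summing over $l\le j$ completes the proof. □

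The second lemma is a John–Nirenberg estimate; see Lê [13] for general results of this type. We include the short proof.

**Lemma 3.** *Let $(Y_i)_{0\le i\le n}$ be adapted, with values in a separable Banach space, $Y_0=0$ and $\|Y_i-Y_{i-1}\|\le1$. Suppose that $\mathbb E_l\|Y_{l'}-Y_l\|\le A\sqrt{l'-l}$ a.s. for $0\le l\le l'\le n$, where $A\ge1$. Then $\mathbb P(\|Y_n\|\ge xA\sqrt n)\le2e^{-cx^2}$ for $x>0$, with $c$ absolute.*

*Proof of Lemma 3.* Fix an integer $1\le N\le n$. Cut $[0,n]$ into $N$ intervals $[l,l']$ with integer endpoints and length at most $2n/N$, and put $b=A\sqrt{2n/N}\ge1$. If $l\le\sigma\le\sigma'\le l'$ are stopping times, comparing both $Y_\sigma$ and $Y_{\sigma'}$ with $Y_{l'}$ gives
$$\mathbb E(\|Y_{\sigma'}-Y_\sigma\|\mid\mathcal M_\sigma)\le2b .$$

Starting from $Y_l$, record the successive times in $]l,l']$ at which $Y$ is at distance at least $8b$ from its last recorded position. Each new record has conditional probability at most $1/4$, and the corresponding displacement is at most $9b$. The number $R$ of records thus satisfies $\mathbb P(R\ge v|\mathcal M_l)\le4^{-v}$ and $\|Y_{l'}-Y_l\|\le9b(R+1)$. It follows that $\mathbb E_l\,2^{\|Y_{l'}-Y_l\|/(9b)}\le4$.

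Successive conditioning gives $\mathbb E\,2^{\|Y_n\|/(9b)}\le4^N$. Since $27Nb\le39A\sqrt{nN}$, Markov's inequality yields
$$\mathbb P\big(\|Y_n\|\ge39A\sqrt{nN}\big)\le2^{-N}.$$
This bound is trivial for $N=0$ and for $N>n$. Take $N=\lfloor(x/39)^2\rfloor$. □

*Proof of item 2 of Theorem 1.* We claim that, for all $l$ and all $m,N\ge1$,
$$\mathbb E_l\|S_{l+N}-S_l\|_{p,\mu}\le C_p\sqrt{NV_m}+Na_m\quad\text{a.s.} \tag{2.6}$$
After reindexing we may take $l=0$. Let $J$ be the least integer with $k_J\ge m$, and write
$$S_N=\sum_{j<J}\sum_{i=1}^N\big(\mathbb E_{(i-k_j)\vee0}Z_i-\mathbb E_{(i-k_{j+1})\vee0}Z_i\big)+\sum_{i=1}^N\mathbb E_{(i-k_J)\vee0}Z_i .$$
By the Cauchy–Schwarz inequality and $a_k^2\le a_k^\kappa$, the norm of the last sum is at most
$$\sum_{i\le N}a_{\min(i,m)}\le Na_m+\sqrt{NV_m}.$$

For the double sum, take $B\in\mathcal M_0$ of positive probability. Apply Lemma 2 under $\mathbb P(\cdot|B)$, with the filtration $(\mathcal M_{i\vee0})$ and
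$$g_{i,j}=\mathbf 1_{i>k_j}\,\mathbb E_{i-k_j}Z_i,\qquad\zeta_{i,j}=a_{k_j}^{p/(p+1)}.$$
Its hypotheses hold by (1.3). By monotonicity, $\sum_{j<J}2^ja_{k_j}^\kappa\le2V_m$. As $B$ is arbitrary, (2.6) follows.

For $N\le n$, optimizing (2.6) in $m$ shows that Lemma 3 applies to $(S_i)$ with $A=C_p\sqrt nR_n\ge1$. This gives (2.2). □

## 3. Exact conditions for the central limit theorem

We say that *the CLT holds in* $\mathbb L^p(\mu)$ if $\sqrt n(F_n-F)$ converges in distribution in that space to a centered Gaussian variable. For independent variables this requires
$$\int\big(F(1-F)\big)^{p/2}d\mu<\infty ; \tag{3.1}$$
see [10] for $p=1$ and [4, Lemma 2.4] in general.

**Theorem 2.** *Let $1\le p<2$ and let $(X_i)$ be stationary ergodic. The CLT holds in $\mathbb L^p(\mu)$ under either of the following conditions.*

1. *The measure $\mu$ is finite and $\sum_{k\ge1}\tau_{\mu,p,\kappa}(k)^\kappa<\infty$.*
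2. *Condition (3.1) holds and $\sum_{k\ge1}\tau_{\mu,p,q}(k)^\kappa<\infty$ for some $q>2$.*

**Theorem 3.** *Let $1\le p<2$ and let $(a_k)$ be a rate.*

1. *Let $1\le q\le\infty$. The CLT holds in $\mathbb L^p(\lambda_1)$ for every stationary ergodic sequence in $[0,1]$ with $\tau_{\lambda_1,p,q}(k)\le a_k$, $k\ge1$, if and only if*
$$\sum_{k\ge1}a_k^{\min(q,\kappa)}<\infty. \tag{3.2}$$
*If (3.2) fails, there is such a sequence, with uniform marginals, for which $\sqrt nK(F_n,F)$ is not tight.*

2. *If all the $a_k$ are positive, there is an integer-valued stationary ergodic sequence that satisfies (3.1) for $\mu=\lambda$ and $\tau_{\lambda,p,2}(k)\le a_k$ for $k\ge1$, and for which $\sqrt nD_{p,n}(\lambda)$ is not tight.*

**Remark 3.** For finite $\mu$, [7, Remark 5] gives the CLT in $\mathbb L^2(\mu)$, hence in $\mathbb L^1(\mu)$, under $\sum\sqrt{\tau_{\mu,1,1}(k)/k}<\infty$. Dede [5] for $p=1$, and Cuny [4] for $1\le p<2$, obtain it under (3.1) and
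$$\sum_{k\ge1}k^{-1/2}\Big(\int\|\mathbb E_0Z_k(t)\|_2^p\,\mu(dt)\Big)^{1/p}<\infty .$$
For finite $\mu$, the elementary bound $|\mathbb E_0Z_k|^2\le|\mathbb E_0Z_k|^p$ verifies this criterion when $\tau_{\mu,p,p}(k)=O(k^{-a})$ with $a>1/p$. Lemma 1 is what lowers the exponent to $(p+1)/(3p)$ for $q\ge\kappa$, and Lemma 2 is what gives the exact series. Criteria based on $\alpha$-dependence for $p=1$ are in [8], and criteria for $p\ge2$ are in [1].

**Remark 4.** The counterexamples in [11, 2, 15] concern a single real partial sum, and so does our example for $q<\kappa$. For $q\ge\kappa$ the obstruction is different. Take $p=1$ and $a_k=k^{-a}$ with $1/2<a\le2/3$ in item 1 of Theorem 1. For every Lipschitz function $g$, the centered sequence $g(X_i)-\mathbb Eg(X_i)$ satisfies the Maxwell–Woodroofe condition, and hence the invariance principle [15]. Yet the supremum of the empirical process over 1-Lipschitz functions is not tight.

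*Proof of Theorem 2.* In both cases (3.1) holds, that is, $\int u^{p/2}d\mu<\infty$. All our random functions vanish $\mathbb P\otimes\mu$-a.e. on $\{u=0\}$, so we discard this set. Put $f_{i,j}=\mathbb E_{i-k_j}Z_i$.

Let $\mathbb H=\mathbb L^2(u^{p/2-1}\mu)$. By Hölder's inequality, $\mathbb H$ embeds continuously in $\mathbb L^p(\mu)$. Also $\mathbb E\|Z_0\|_{\mathbb H}^2\le\int u^{p/2}d\mu<\infty$. For fixed $J$, the adapted stationary sequence $Y_i=Z_i-f_{i,J}$ satisfies $\mathbb E_0Y_k=0$ for $k\ge k_J$. It is therefore the sum of a square integrable martingale difference sequence and a coboundary [12], and it satisfies the central limit theorem in $\mathbb H$ (see [6]).

It suffices to prove that
$$\lim_{J\to\infty}\ \sup_n\ n^{-1/2}\,\mathbb E\Big\|\sum_{i=1}^nf_{i,J}\Big\|_{p,\mu}=0. \tag{3.3}$$
Indeed, the laws of $S_n/\sqrt n$ then form a Cauchy sequence for the bounded Lipschitz metric. Their limit is a weak limit of centered Gaussian laws, hence centered Gaussian.

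For $J'>J$ we have
$$\sum_{i=1}^nf_{i,J}=\sum_{J\le j<J'}Q_j(f)+\sum_{i=1}^nf_{i,J'},$$
and for fixed $n$ the last sum tends to $0$ in mean as $J'\to\infty$. So we need a bound on $\sum_{J\le j<J'}Q_j(f)$ that is uniform in $J'$. Put
$$\zeta_{i,j}=\|f_{i,j}\|_{p,\mu}^{p/(p+1)},\qquad\delta_j=\mathbb E\zeta_{i,j}^3=\tau_{\mu,p,\kappa}(k_j)^\kappa .$$
By monotonicity, $\sum_{j\ge1}2^j\delta_j<\infty$ in both cases.

*Case 1.* By (1.3), Lemma 2 applies to the array $f$. It bounds the supremum in (3.3) by $C(\sum_{j\ge J}2^j\delta_j)^{1/2}$.

*Case 2.* For $l\ge1$ put $\varepsilon_l=2^{-l}$ and $A_l=\{\varepsilon_l/2<u\le\varepsilon_l\}$. By (3.1),
$$\varepsilon_l^p\,\mu(A_l)\le C2^{-lp/2}. \tag{3.4}$$
Define functions $\varepsilon$ and $M$ by $\varepsilon=\varepsilon_l$ and $M=M_{\varepsilon_l}$ on $A_l$. Split $f=f'+f''$, where $f'_{i,j}=f_{i,j}\mathbf 1_{|f_{i,j}|\le2\varepsilon}$. By (1.1),
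$$|f'_{i,j}|\le2M^{1/(p+1)}\zeta_{i,j},\qquad|f''_{i,j}|\le2(M/\varepsilon)^{1/p}\|f_{i,j}\|_{p,\mu}. \tag{3.5}$$
By (1.2) and (3.4),
$$\int M^{p/(p+1)}d\mu\le C\sum_l\big(\varepsilon_l^p\mu(A_l)\big)^{1/(p+1)}<\infty .$$
Lemma 2 therefore handles $f'$ as in Case 1.

To treat $f''$, decrease $q$ if necessary so that its conjugate $q'$ lies in $]\kappa,2[$. Put $\theta=q'/2$ and $\tau=\tau_{\mu,p,q}$. We have $\|f''_{i,j}(t)\|_1\le\|Z_i(t)\|_1\le2\varepsilon(t)$. Interpolation between $\mathbb L^1(\mathbb P)$ and $\mathbb L^q(\mathbb P)$, together with (3.5), gives
$$\|f''_{i,j}(t)\|_2\le2\,\varepsilon(t)^{1-\theta}\big(M(t)/\varepsilon(t)\big)^{\theta/p}\tau(k_j)^\theta .$$
Using (1.2) and (3.4) again,
$$\int\|f''_{i,j}(t)\|_2^p\,\mu(dt)\le C\tau(k_j)^{p\theta}\sum_l\big(\varepsilon_l^p\mu(A_l)\big)^{1-\theta}\le C\tau(k_j)^{p\theta}.$$
Each summand of $Q_j(f'')(t)$ is correlated with at most $2^{j+1}$ summands. Hence $\|Q_j(f'')(t)\|_2^2\le2^{j+1}n\|f''_{0,j}(t)\|_2^2$, and
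$$\mathbb E\|Q_j(f'')\|_{p,\mu}\le C\sqrt n\;2^{j/2}\tau(k_j)^\theta .$$
Since $\tau(k)=O(k^{-1/\kappa})$ and $\theta/\kappa>1/2$, the factors $2^{j/2}\tau(k_j)^\theta$ are summable. This proves (3.3). □

*Proof of Theorem 3.* We have $\|\mathbb E_0Z_k\|_{p,\lambda_1}\le1$, so $\tau_{\lambda_1,p,\kappa}(k)^\kappa\le\tau_{\lambda_1,p,q}(k)^{\min(q,\kappa)}$. Theorem 2 then shows that (3.2) is sufficient.

If (3.2) fails and $q\ge\kappa$, use the sequence of Theorem 1: by (2.3), $\sqrt n\,r_n\to\infty$. The case $q<\kappa$ is treated in Section 4.2, and item 2 in Section 4.3. □

## 4. Examples

### 4.1. Example 1: moving holes

We prove item 1 of Theorem 1. All constants in this subsection are absolute. Put $h_k=a_k^{p/(p+1)}$, so that $h_k^3=a_k^\kappa$, and define
$$m_j=1+\#\{k\ge1:h_k\ge2^{1-j}\},\qquad j\ge0 .$$
These integers are finite and nondecreasing, and $m_0=1$. For $k\ge1$,
$$k<m_j\iff h_k\ge2^{1-j}. \tag{4.1}$$

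**Construction.** At each level $j\ge0$, cut $\mathbb Z$ into blocks by a stationary renewal process whose gaps are uniform on $\{1,\dots,m_j\}$. Give each block a mark, uniform on $\{0,1\}^j\times\{0,1\}$. Let $(U_{i,j},\sigma_{i,j})$ be the mark of the block containing $i$. Take also fair bits $e_{i,j}$. The renewal processes, the marks of the blocks and the bits are all independent.

For a binary sequence $x$, let $x|_j$ be the word formed by its first $j$ digits. Define $x_i$ digit by digit, and then $X_i$, by
$$x_i(j+1)=\begin{cases}\sigma_{i,j}&\text{if }x_i|_j=U_{i,j},\\ e_{i,j}&\text{otherwise,}\end{cases}\qquad X_i=\sum_{j\ge1}x_i(j)2^{-j}.$$
Thus, during a block of level $j$, the sequence avoids one half of the dyadic interval coded by the mark.

The digits of each $x_i$ are independent and fair, so $X_i$ is uniform. At each level, the triple formed by the age of the current block, its mark and the current bit is an irreducible aperiodic finite Markov chain. The product of these independent chains is mixing in the sense of ergodic theory, hence ergodic. Let $\mathcal M_i$ be generated by all the chains up to time $i$.

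**The coefficients.** Fix $k\ge1$ and let $J=\inf\{j:m_j>k\}$. At a level $j<J$, the block containing $k$ starts after time $0$. If $J=\infty$, then $X_k$ is independent of $\mathcal M_0$.

Otherwise, let $\mathcal G$ be generated by $\mathcal M_0$ and the marks $(U_{k,j},\sigma_{k,j})$, $j\ge J$. Let $X'$ have the same first $J$ digits as $X_k$, followed by the bits $e_{k,j}$, $j\ge J$. Given $\mathcal G$, the variable $X'$ is uniform.

Let $I_j$ be the closed dyadic interval coded by $U_{k,j}$. Suppose that $\mathbf 1_{X_k\le t}\ne\mathbf 1_{X'\le t}$, and let $j+1$ be the first position at which the two digit sequences differ. Then $j\ge J$, and $X_k$, $X'$ and $t$ all lie in $I_j$. Consequently
$$|F_{X_k|\mathcal G}(t)-t|\le\sum_{j\ge J}2^{-j}\mathbf 1_{I_j}(t),\qquad t\in[0,1].$$
By Jensen's inequality and (4.1), for every $s\ge1$,
$$\tau_{\lambda_1,s,\infty}(k)\le\sum_{j\ge J}2^{-j(1+1/s)}\le(2^{1-J})^{1+1/s}\le h_k^{1+1/s}. \tag{4.2}$$
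For $s=p$ this is the required bound $a_k$.

**A single scale.** For a word $w$ of length $j$, put
$$\Delta(w)=\sum_{i=1}^n\mathbf 1_{x_i|_j=w}\,(-1)^{x_i(j+1)}.$$

**Lemma 4.** *Let $w$ have length $j$. If $2^j\le m_j\le n2^{-j}$, then*
$$\mathbb P\big(|\Delta(w)|\ge c\sqrt{nm_j8^{-j}}\big)\ge c .$$
*If $m_j>n2^{-j}$, then $\mathbb E|\Delta(w)|\ge c\,n4^{-j}$.*

*Proof of Lemma 4.* Write $m=m_j$ and $\rho=2^{-j}$. The events $\{x_i|_j=w\}$ depend only on the levels below $j$ and have probability $\rho$. For $i\ne i'$,
$$\mathbb P(x_i|_j=x_{i'}|_j=w)\le\prod_{l<j}\frac{1+2^{-l}}4\le5\rho^2. \tag{4.3}$$
To see this, note that the levels are independent. Starting from the prefix $w|_l$, level $l$ produces the required digit at both times with conditional probability $1/4$, unless $i$ and $i'$ share a block whose word is $w|_l$. This exception has probability at most $2^{-l}$, and it replaces $1/4$ by $1/2$.

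Call a block $b$ of level $j$ *active* if it meets $[1,n]$ and its word is $w$. Let $B$ be the number of active blocks, and let $N_b$ count the $i\in b\cap[1,n]$ with $x_i|_j=w$. Put
$$Y=B^{-1/2}\sum_{b\text{ active}}N_b ,$$
with $Y=0$ if $B=0$.

Condition on the lower levels, and on the blocks and words of level $j$. Then $\Delta(w)$ is a weighted sum of independent signs, and its weights include the $N_b$ of the active blocks. The sum of the squared weights is at least $Y^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(|\Delta(w)|\ge Y/2\ \big|\ Y\big)\ge3/16. \tag{4.4}$$

Let $\beta$ be the number of blocks of level $j$ that meet $[1,n]$. Then $\mathbb E(\beta-1)\le2n/m$. Given the blocks, and given that a specified one is active, $B-1$ is binomial with parameters $\beta-1$ and $\rho$. Two applications of Jensen's inequality yield
$$\mathbb EY\ge\frac{n\rho^2}{\sqrt{1+2n\rho/m}}\ge\frac1{\sqrt3}\min\Big(n\rho^2,\sqrt{nm\rho^3}\Big). \tag{4.5}$$
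With (4.4), this proves the second assertion.

The active blocks contain at most $mB$ times. By (4.3),
$$\mathbb EY^2\le m\rho+5m^2\rho^2\,\mathbb EB\le m\rho+5m^2\rho^3(1+2n/m).$$
If $1/\rho\le m\le n\rho$, the right side is at most $16nm\rho^3$, whereas $(\mathbb EY)^2\ge nm\rho^3/3$ by (4.5). Hence $\mathbb P(Y\ge\mathbb EY/2)\ge1/192$, and (4.4) gives the first assertion. □

**Adding the scales.** Let $\Lambda(y)$ be the distance from $y$ to $\mathbb Z$. Almost surely no $X_i$ is dyadic, and the Faber–Schauder expansion of $S_n$ reads
$$S_n(t)=\sum_{j\ge0}\Lambda(2^jt)\,\Delta(t|_j)\qquad\text{for a.e. }t\in[0,1].$$
Its partial sums interpolate $S_n$ linearly on the dyadic grids, so they are bounded by $n$.

Let $\oplus$ denote digitwise addition modulo 2. For any binary sequence $v$, the process $(x_i\oplus v)_i$ has the same law as $(x_i)_i$, as one sees by translating the marks and the bits. Take $t$ uniform on $[0,1]$ and $v$ with independent fair digits, independently of each other and of the sample. Expanding the translated sample, we obtain
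$$n\,\mathbb EK(F_n,F)=\mathbb E\Big|\sum_{j\ge0}d_j\Big|,\qquad d_j=(-1)^{v(j+1)}\Lambda(2^jt)\,\Delta(t|_j\oplus v|_j). \tag{4.6}$$
When the digits of $v$ are revealed one at a time, the $d_j$ are the differences of a bounded martingale. Burkholder's weak type inequality for the square function [3] states that
$$z\,\mathbb P\Big(\sum_jd_j^2>z^2\Big)\le3\,\mathbb E\Big|\sum_jd_j\Big|\qquad(z>0). \tag{4.7}$$

Let $L$ be the largest $j$ with $2^jm_j\le n$, and let $\mathcal J=\{j\le L:m_j\ge2^j\}$. Put $y_j^2=nm_j8^{-j}$ and $y^2=\sum_{j\in\mathcal J}y_j^2$. Since $\Lambda(2^jt)$ is uniform on $[0,1/2]$, Lemma 4 gives $\mathbb P(|d_j|\ge cy_j)\ge c$ for $j\in\mathcal J$. The variable
$$\sum_{j\in\mathcal J}y_j^2\,\mathbf 1_{|d_j|\ge cy_j}$$
is at most $y^2$ and has mean at least $cy^2$. It is therefore at least $cy^2/2$ with probability at least $c/2$. By (4.7), $\mathbb E|\sum d_j|\ge cy$, with a smaller $c$.

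The level $0$ belongs to $\mathcal J$ and $y_0^2=n$. The levels $j\le L$ outside $\mathcal J$ have $y_j^2\le n4^{-j}$. Hence $2y^2\ge\sum_{j\le L}y_j^2$. Moreover, by the martingale property and the second part of Lemma 4,
$$2\,\mathbb E\Big|\sum_jd_j\Big|\ge\mathbb E|d_{L+1}|\ge c\,n4^{-L}.$$
Combining these estimates with (4.6),
$$\mathbb EK(F_n,F)\ge c\Big(\Big(\frac1n\sum_{j\le L}m_j8^{-j}\Big)^{1/2}+4^{-L}\Big). \tag{4.8}$$

By (4.1), each $k$ with $1\le k<m_L$ satisfies $2^{1-j}\le h_k<2^{2-j}$ for some $1\le j\le L$, and at most $m_j$ values of $k$ correspond to a given $j$. Thus
$$V_{m_L}\le64\sum_{j\le L}m_j8^{-j},\qquad a_{m_L}^{2p/(p+1)}=h_{m_L}^2\le4^{1-L}.$$
So (4.8) gives $\mathbb EK(F_n,F)\ge c\,r_n$.

Finally, (4.2) with $s=1$ allows us to apply item 2 of Theorem 1 in $\mathbb L^1(\lambda_1)$ with the rate $(h_k^2)$. The corresponding quantity $R_n$ equals $r_n$, so $\mathbb EK(F_n,F)^2\le Cr_n^2$. The Paley–Zygmund inequality now gives (2.1). □

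### 4.2. Example 2: repeated values

Suppose that $q<\kappa$ and $\sum a_k^q=\infty$. Here the classical renewal mechanism suffices; compare [11, 2]. For $j\ge1$ put
$$\ell_j=1+\#\{k\ge1:a_k^q\ge2^{1-j}\}.$$
Then, for $k\ge1$,
$$a_k^q/2\le\sum_{j:\ell_j>k}2^{-j}\le a_k^q. \tag{4.9}$$
Cut $\mathbb Z$ by a stationary renewal process in which a block has type $j$, and length $\ell_j$, with probability proportional to $2^{-j}/\ell_j$. The block containing $0$ then has type $j$ with probability $2^{-j}$. Let $X_i$ be constant on each block, with independent values uniform on $[0,1]$. This marked renewal process is ergodic. Let $\mathcal M_0$ be generated by the whole renewal process and by $(X_i)_{i\le0}$.

We have $F_{X_k|\mathcal M_0}=F$ unless $0$ and $k$ lie in the same block. By (4.9), $\tau_{\lambda_1,p,q}(k)\le a_k$.

The block lengths have finite mean. Their second moment is proportional to $\sum2^{-j}\ell_j$, which is infinite by (4.9). If $n_b$ is the size of $b\cap[1,n]$, the law of large numbers gives $n^{-1}\sum_bn_b^2\to\infty$ a.s. Given the blocks, the Paley–Zygmund inequality shows that, with probability at least $c$,
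$$nK(F_n,F)\ge\Big|\sum_{i=1}^n(X_i-\tfrac12)\Big|\ge c\Big(\sum_bn_b^2\Big)^{1/2}.$$
Hence $\sqrt nK(F_n,F)$ is not tight. □

### 4.3. Example 3: moving maxima

We prove item 2 of Theorem 3. Replacing $a_k$ by $\min(a_k,2^{-k})$, we may assume that $\sum a_k<\infty$.

For $j\ge1$, let $N_j$ be a positive integer and $H_j=\sum_{t=1}^{N_j}1/t$. Let $\eta_j$ take values in $\{0,\dots,N_j\}$, with
$$\mathbb P(\eta_j>t)=64^{-j}\big(H_j(t+1)\big)^{-2/p},\qquad t=0,\dots,N_j-1 .$$
Then
$$\sum_{t\ge0}\mathbb P(\eta_j>t)^{p/2}=8^{-jp},\qquad\mathbb E\eta_j^{2/p}\le2H_j^{1-2/p}. \tag{4.10}$$
Since $p<2$, we can choose $N_j$ so large that $2\cdot16^j\,\mathbb E\eta_j^{2/p}\le2^{-j}a_{16^j}^2$.

Let the $\eta_{j,i}$, $j\ge1$, $i\in\mathbb Z$, be independent, with $\eta_{j,i}$ distributed as $\eta_j$. Use their natural filtration in $i$, and define
$$X_i=\sup\{\eta_{j,i-s}:\ j\ge1,\ 0\le s<16^j\}.$$
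Since $\sum_j16^j\,\mathbb P(\eta_j>0)\le1/3$, the supremum is a.s. finite and $F(0)\ge2/3$. The sequence is stationary ergodic. Condition (3.1) holds because, by (4.10),
$$\sum_{t\ge0}\mathbb P(X_0>t)^{p/2}\le\sum_j16^{jp/2}8^{-jp}<\infty .$$

Let $X_k^*$ be obtained from $X_k$ by resampling all the $\eta_{j,i}$ with $i\le0$. Then $|X_k-X_k^*|$ is at most the largest of the old and new values of the resampled variables that enter $X_k$. Therefore
$$\tau_{\lambda,p,2}(k)^2\le\mathbb E|X_k-X_k^*|^{2/p}\le2\sum_{j:16^j>k}16^j\,\mathbb E\eta_j^{2/p}\le a_k^2 .$$

All our random functions are constant between consecutive integers. In particular $\|\mathbb E_0Z_k(t)\|_2\le a_k$ for integer $t$. By Gordin's theorem [12], the finite-dimensional laws of $(S_n(t)/\sqrt n)_{t\in\mathbb N}$ converge to those of a centered Gaussian sequence $(G_t)$, with
$$\operatorname{Var}G_t=\sum_{k\in\mathbb Z}\operatorname{Cov}(Z_0(t),Z_k(t)).$$
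For each $j$,
$$\operatorname{Cov}(Z_0(t),Z_k(t))=F(t)^2\Big(\prod_l\mathbb P(\eta_l\le t)^{-(16^l-|k|)_+}-1\Big)\ge\frac49\,(16^j-|k|)_+\,\mathbb P(\eta_j>t).$$
Thus $\operatorname{Var}G_t\ge\frac49\,16^{2j}\,\mathbb P(\eta_j>t)$.

Put $\Gamma_j=\sum_{0\le t<N_j}|G_t|^p$. By (4.10), $\mathbb E\Gamma_j\ge c\,2^{jp}$. Minkowski's inequality and the equivalence of Gaussian moments give $\|\Gamma_j\|_2\le C\,\mathbb E\Gamma_j$. The Paley–Zygmund inequality and the portmanteau theorem then yield
$$\liminf_{n\to\infty}\mathbb P\big(\sqrt nD_{p,n}(\lambda)>c\,2^j\big)\ge c ,$$
with $c$ independent of $j$. This excludes tightness. □

## 5. Applications

### 5.1. Markov chains

Let $(X_i)$ be a stationary ergodic Markov chain on a bounded interval, with kernel $P$ and invariant law $\pi$. By item 1 of Theorem 2, $\sqrt nK(F_n,F)$ converges in distribution as soon as
$$\sum_{k\ge1}\int K\big(P^k(x,\cdot),\pi\big)^{3/2}\pi(dx)<\infty .$$
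On the whole line, item 2 gives the same conclusion when $\int\sqrt{F(1-F)}\,d\lambda<\infty$ and, for some $q>2$, the $\mathbb L^q(\pi)$-norms of $x\mapsto K(P^k(x,\cdot),\pi)$ form a sequence in $\ell^{3/2}$.

### 5.2. Linear processes

Let $X_i=\sum_{j\ge0}b_j\xi_{i-j}$, where $\sum b_j^2<\infty$ and the $\xi_i$ are i.i.d., centered and in $\mathbb L^q$ for some $2<q<\infty$. Then $X_0\in\mathbb L^q$, so (3.1) holds for $p=1$ and $\mu=\lambda$. Resampling the innovations up to time $0$ and applying the Marcinkiewicz–Zygmund inequality, we get $\tau_{\lambda,1,q}(k)\le C(\sum_{j\ge k}b_j^2)^{1/2}$. The CLT therefore holds in $\mathbb L^1(\lambda)$ provided that
$$\sum_{k\ge1}\Big(\sum_{j\ge k}b_j^2\Big)^{3/4}<\infty .$$
This covers $b_j=O(j^{-b})$ with $b>7/6$, whatever the value of $q>2$, and neither $\xi_0$ nor $X_0$ needs a density. Under the same moment assumption, the corollary for linear processes in [5] requires innovations with a bounded density and $b>q/(q-2)$. That threshold exceeds $7/6$ when $q<14$.

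## 6. Appendix: proof of Lemma 1

For $t\in\mathbb R$ and $h>0$, consider the two intervals containing $t$
$$I_+(t,h)=\{s\ge t:F(s)\le F(t)+h\},\qquad I_-(t,h)=\{s\le t:F(s)\ge F(t)-h\}.$$
Let $M_\varepsilon(t)$ be the supremum of $h/\mu(I_\pm(t,h))$ over both signs and all rational $h\in\,]0,\varepsilon]$. This function is Borel by Fubini's theorem.

Suppose that $f(t)\ne0$, and let $h$ be rational with $0<h\le\min(|f(t)|/2,\varepsilon)$. Since $G$ is nondecreasing, $|f|\ge|f(t)|/2$ on $I_+(t,h)$ if $f(t)>0$, and on $I_-(t,h)$ if $f(t)<0$. In either case
$$h\,(|f(t)|/2)^p\le M_\varepsilon(t)\|f\|_{p,\mu}^p .$$
Letting $h$ increase to $\min(|f(t)|/2,\varepsilon)$ gives (1.1).

For (1.2) we adapt the usual covering argument on the line. Fix $y>0$. Let $E_+$ be the set of $t$ with $u(t)\le\varepsilon$ such that $\mu(I_+(t,h_t))<h_t/y$ for some rational $h_t\in\,]0,\varepsilon]$. Define $E_-$ in the same way.

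If $t<t'$ and the intervals $I_+(t,h_t)$ and $I_+(t',h_{t'})$ are disjoint, then $F(t')>F(t)+h_t$. A disjoint family of these intervals thus gives disjoint segments $[F(t),F(t)+h_t]$. These segments lie in $[0,2\varepsilon]\cup[1-\varepsilon,1+\varepsilon]$, so the family has total $\mu$-measure at most $4\varepsilon/y$.

Any finite union of intervals is the union of two disjoint subfamilies. Any union of nondegenerate intervals is the union of a countable subfamily. Hence $\mu(E_+)\le8\varepsilon/y$. The symmetric argument gives $\mu(E_-)\le8\varepsilon/y$; here an interval $I_-(t,h)$ can be degenerate, but only at one of the countably many jumps of $F$. Consequently
$$\mu(u\le\varepsilon,\ M_\varepsilon>y)\le16\varepsilon/y .$$
It follows that
$$\int_AM_\varepsilon^\theta\,d\mu\le\int_0^{\mu(A)}(16\varepsilon/s)^\theta ds ,$$
which is (1.2). □
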